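# Planar place field codes that symmetric threshold-linear networks cannot encode even approximately

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold-linear network stores a neural code as permitted sets, usually along with spurious ones. Curto, Degeratu and Itskov showed that symmetric networks store one-dimensional place field codes exactly, and gave evidence that they store two-dimensional ones nearly exactly. We show that no such guarantee holds for all two-dimensional codes, however the weights are tuned. For all large $N$ and every $k\ge3$, we construct a $k$-sparse code of $N$ convex fields in the plane such that, in every symmetric network storing it, all but a fraction $N^{-c}$ of the permitted sets are spurious. Here $c>0$ is a very small absolute constant; for fixed $k$ we give explicit exponents. When $k\ge\log N$, an asymmetric network stores the same code exactly. In three dimensions, we construct codes whose spurious fraction tends to one in all networks. Finally, for random circular fields, with $N\to\infty$ at fixed large $k$, the fraction of genuine patterns stored by the untuned Encoding Rule is $\exp(-\Theta(k^{1/3}))$.

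## 1 Introduction

Hippocampal place cells fire in roughly convex regions of an animal's environment, so the groups of cells that fire together form a highly structured code. Can a recurrent network store such a code without storing many unwanted patterns as well?

Curto, Degeratu and Itskov [6] studied this question for threshold-linear networks, building on the theory of permitted sets [5, 9, 14]. They introduced an Encoding Rule, which depends on a synaptic strength matrix $S$, and determined all of its permitted sets. With a tuned $S$, the rule reproduces the permitted sets of any symmetric network. With an untuned ("universal") $S$, it stores the cliques of the co-firing graph. This is exact for one-dimensional place fields. In two dimensions, Helly's theorem and simulations with about 100 neurons suggested that few of the stored patterns are spurious. Related networks were later used to decode position [7].

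The authors of [6] also asked whether every simplicial complex can be encoded exactly. A count of sign patterns shows that the answer is no; see [2] for a related count. Indeed, there are at least $\exp((\frac34-o(1))N^2\log N)$ planar codes [4, Proposition 8], while Warren's bound [13] allows symmetric networks at most $\exp((\frac12+o(1))N^2\log N)$ different 2-skeleta. This comparison only rules out exact encoding. It leaves open whether tuning can always make spurious states rare.

In this article we show that it cannot. Our main result, Theorem 2, gives planar codes for which almost every permitted set of every symmetric encoding network is spurious. It applies at each sparsity level $k\ge3$, and fails for $k\le2$ or in dimension one. Theorem 3 removes the symmetry assumption in dimension three, at a slower rate. Theorem 4 finds the error of the untuned rule on random circular fields, when $N\to\infty$ and then $k$ is large.

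Section 2 recalls the definitions, Section 3 states the results, and Section 4 proves them. The Discussion is in Section 5, and Section 6 lists the classical facts we use.

## 2 Background

### 2.1 Place field codes

The *place field code* (PF code) of $N$ open convex sets in $\mathbb R^d$ consists of all $\sigma\subseteq[N]$ whose sets have a common point. As in [6], the corresponding *$k$-sparse PF code* keeps the codewords of size at most $k$. We may equally use compact convex sets, since small open neighborhoods of them have the same code.

### 2.2 Permitted sets and spurious states

A threshold-linear network has dynamics $\dot x=-Dx+[Wx+b]_+$, where $D$ is a positive diagonal matrix and $D-W$ has positive diagonal. A set of neurons is *permitted* if it supports an asymptotically stable fixed point for some input $b$. We write $\mathcal P(W)$ for the family of permitted sets, including the empty set.

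**Theorem 1** ([9], [5, Theorem 1.2]). *A set $\sigma$ is permitted if and only if all eigenvalues of $(-D+W)_\sigma$ have negative real part.*

For symmetric $W$ this says that $(D-W)_\sigma$ is positive definite. In that case, subsets of permitted sets are permitted.

The network *encodes* $\mathcal C$ if $\mathcal C\subseteq\mathcal P(W)$. The remaining permitted sets are *spurious*, and the error probability of [6] is
$$P_{\rm error}=1-\frac{|\mathcal C|}{|\mathcal P(W)|}.$$

## 3 Results

### 3.1 Main Result

*Question 1: Can every planar PF code be encoded with small error by a suitably tuned symmetric network?*

**Theorem 2.**

*(a) There are absolute constants $c>0$ and $N_0$ with the following property. For all $N\ge N_0$ and $k\ge3$, there is a two-dimensional $k$-sparse PF code on $N$ neurons such that every symmetric network encoding it has*
$$P_{\rm error}\ge 1-N^{-c}.$$

*(b) For fixed $k$, the codes can be chosen so that $N^{-c}$ is replaced by $O(\sqrt{(\log N)/N})$ if $k=3$, and by $O_k(N^{-1/(k-1)})$ if $k\ge4$.*

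No restriction is placed on the signs, sizes or precision of the weights. When $k\ge\log N$, no point lies in more than $k$ of the fields in (a), so no codeword is discarded. Thus (a) covers both full PF codes and the scaling $k=N/10$ used in [6].

### 3.2 Networks that are not symmetric

*Question 2: Does it help to give up symmetry?*

For these planar codes it does.

**Proposition 1.** *For $k\ge\log N$, the codes constructed for Theorem 2(a) are encoded exactly by an asymmetric network with $W\le0$ entrywise.*

In dimension three there are codes for which it does not.

**Theorem 3.** *For infinitely many $N$, there is a three-dimensional PF code on $N$ neurons such that every threshold-linear network encoding it has $P_{\rm error}\ge1-(\log N)^{-1/65}$.*

### 3.3 Random circular place fields

*Question 3: Does the untuned Encoding Rule stay nearly exact on large random codes?*

Take $N$ independent discs with centers uniform in a unit square. The radii are independent of the centers, and their law $\nu$ on $(0,\infty)$ gives positive mass to $(0,\frac12)$. This includes the gamma laws used in [6]. As in the simulations there, let the permitted sets be the cliques of size at most $k$ in the co-firing graph.

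**Theorem 4.** *For fixed $k$ and $N\to\infty$, the error for the $k$-sparse code converges almost surely to a constant $P_k$. There are $c_1,c_2>0$, depending only on $\nu$, such that for all large $k$,*
$$\exp(-c_1k^{1/3})\le 1-P_k\le\exp(-c_2k^{1/3}).$$

### Remarks

**1. Sharpness.** By [6], every skeleton of a clique complex is encoded exactly by a symmetric network. This includes all one-dimensional $k$-sparse PF codes and all $2$-sparse PF codes. Neither the dimension nor the bound $k\ge3$ in Theorem 2 can therefore be lowered.

**2. The polynomial rate.** In the codes of Theorem 2, each clique consists of a codeword and at most one further neuron. The untuned rule thus achieves $P_{\rm error}\le1-1/(N+1)$, so a polynomial rate is the true one for these codes.

**3. Open questions.** Is there a superpolynomial version of Theorem 2 for other planar codes? Does Theorem 3 have an analogue in the plane?

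## 4 Proofs

Our core technical result is Proposition 2. It shows that if one neuron is permitted with each of many overlapping random groups, then it is permitted with many sets that mix the groups.

### 4.1 The codes

The geometric construction is due to Bukh and Jeffs.

**Lemma 1** ([4, Proposition 4]). *Let $\mathcal C_a$, for $a\in\mathcal A$, be $(d-1)$-dimensional PF codes on a common set $V$ disjoint from $\mathcal A$. Then*
$$2^V\cup\bigcup_{a\in\mathcal A}\{\sigma\cup\{a\}:\sigma\in\mathcal C_a\}$$
*is a $d$-dimensional PF code.*

*Proof.* Realize the codes $\mathcal C_a$ by compact sets in the relative interiors of distinct facets of a $d$-polytope. Give $a$ the convex hull of its realization. Give $v\in V$ the convex hull of all its pieces and one fixed interior point. This hull meets each facet only in the piece placed there. ∎

We call $V$ the *core* and the elements of $\mathcal A$ *probes*. A *layout* is a partition $(F;U_1,\dots,U_R)$ of $V$. Given a layout for each probe, we use the code consisting of the subsets of
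$$V\qquad\text{and}\qquad\{a\}\cup F\cup U_s\quad(a\in\mathcal A,\ 1\le s\le R),\tag{1}$$
where $F$ and $U_s$ come from the layout of $a$. To see that it is planar, apply Lemma 1 with the members of $F$ represented by one interval and the blocks $U_s$ by distinct points in it.

In Sections 4.1–4.4, $W$ is symmetric. Identify neurons with basis vectors and let $\langle\cdot,\cdot\rangle$ be the bilinear form with matrix $D-W$. Rescale the basis so that $\langle u,u\rangle=1$ for each neuron $u$. The form is an inner product on the span of each permitted set, and we take norms only in such spans.

**Lemma 2.** *Let $\sigma\subseteq T\subseteq V$ with $T$ permitted, and let $a$ be a probe. Then $\sigma\cup\{a\}$ is permitted if and only if some $p\in\operatorname{span}T$ satisfies $|p|<1$ and $\langle u,p\rangle=\langle u,a\rangle$ for all $u\in\sigma$.*

*Proof.* If $\sigma\cup\{a\}$ is permitted, project $a$ onto $\operatorname{span}\sigma$. Conversely, for $y\in\operatorname{span}\sigma$,
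$$\langle y+\lambda a,y+\lambda a\rangle=|y+\lambda p|^2+\lambda^2(1-|p|^2),$$
which is positive unless $\lambda=0$ and $y=0$. ∎

### 4.2 Statement of Proposition 2 and its proof

The core vectors may be nearly dependent at many different scales. We handle this by a regularized version of Forster's rescaling [8].

**Lemma 3.** *Let $f\ge100$ be a multiple of $50$, and let $T$ consist of $2f$ linearly independent vectors in a Euclidean space. There are weights $w_u>0$, depending only on the Gram matrix of $T$, with the following properties.*

*(i) For each subspace $E$, at most $200\dim E$ vectors $u\in T$ satisfy $\operatorname{dist}(u,E)^2<w_u^2/200$.*

*(ii) At least three quarters of the ordered splits $(F,U)$ of $T$ into equal halves are **good**: for every $z\perp F$, at least $f/10$ vectors $u\in U$ satisfy*
$$\langle u,z\rangle^2\le 40\,w_u^2|z|^2/f.$$

Goodness also depends only on the Gram matrix, since $z$ may be projected onto $\operatorname{span}T$.

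*Proof.* Consider
$$\Phi(t)=\log\det\Big(I+\sum_{u\in T} e^{t_u}uu^{\mathsf T}\Big)-\frac1{100}\sum_{u\in T}t_u.$$
The determinant is the sum, over $X\subseteq T$, of $\exp(\sum_{u\in X}t_u)$ times the Gram determinant of $X$, which is positive. Keeping only $X=\{u:t_u>0\}$ gives $\Phi(t)\ge\text{const}+\sum|t_u|/100$. So $\Phi$ has a minimizer $t$.

Put $w_u=e^{-t_u/2}$, $\hat u=u/w_u$ and $M=\sum\hat u\hat u^{\mathsf T}$. Stationarity gives
$$\langle\hat u,(I+M)^{-1}\hat u\rangle=1/100\qquad(u\in T).\tag{2}$$

(i) The map $J=(I+M)^{-1/2}$ is a contraction. If $P$ is the orthogonal projection onto $JE$, then
$$\operatorname{dist}(\hat u,E)^2\ge\tfrac1{100}-|PJ\hat u|^2,\qquad \sum_u|PJ\hat u|^2=\operatorname{tr}(PJMJ)\le\dim E.$$
At most $200\dim E$ terms of the sum exceed $1/200$.

(ii) Summing (2) gives $\operatorname{tr}M(I+M)^{-1}=f/50$. Hence the span $H$ of the eigenvectors of $M$ with eigenvalue above $1$ has dimension at most $f/25$.

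Suppose $z$ witnesses that $(F,U)$ is not good. Scale it so that $|z|^2=f/10$. Then $|\langle\hat u,z\rangle|>2$ for all but at most $f/10$ members of $U$. Write $z=z'+z''$ with $z'\in H$ and $z''\perp H$. Since $\sum_u\langle\hat u,z''\rangle^2\le f/10$, at most $f/10$ members of $T$ have $|\langle\hat u,z''\rangle|>1$. As $z\perp F$, the set
$$X=\{u\in T:|\langle\hat u,z'\rangle|>1\}$$
differs from $U$ in at most $f/5$ elements.

The set $X$ is determined by the signs of $4f$ affine functions on $H$, so it has at most $(800e)^{f/25}$ possible values by Fact A. Each allows at most $(10e)^{f/5}$ sets $U$. The product is less than $2^{3f/2}\le\frac14\binom{2f}{f}$. ∎

**Proposition 2.** *Let $j\ge200$, $f=4\cdot10^5j$ and $R\ge2$. Suppose that all core sets of size at most $5f$ are permitted. Let $a$ be a probe whose layout has all parts of size $f$, with every $\{a\}\cup F\cup U_s$ permitted. If at least half of the splits $(F,U_s)$ are good, then at least $R^j$ permitted sets consist of $a$ and $j$ core neurons.*

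*Proof.* Each computation below takes place in the span of at most $5f$ core neurons.

*Step 1: a point with room around it.* Lemma 2 gives $p_s\in\operatorname{span}(F\cup U_s)$ with $|p_s|<1$ and $\langle u,p_s\rangle=\langle u,a\rangle$ on $F\cup U_s$. Renumber so that $\Delta=|p_1-p_2|$ is the largest distance between these points, and put $q=(p_1+p_2)/2$. Then
$$|q|^2<1-\Delta^2/4,\qquad |p_s-q|\le\Delta,\qquad p_s-q\perp F.\tag{3}$$
For $u\in U_s$, define $\eta_u=\langle u,a\rangle-\langle u,q\rangle=\langle u,p_s-q\rangle$.

For each good split, choose $f/10$ members of $U_s$ with $\eta_u^2\le40w_u^2\Delta^2/f$, where the weights are those of $F\cup U_s$. Let $Y$ be the set of chosen neurons, so that $|Y|\ge Rf/20$.

*Step 2: a random correction.* Put $m=4j=f/10^5$. Draw $u_1,\dots,u_m$ independently and uniformly from $Y$. Let $d_l$ be the distance from $u_l$ to the span of the other draws. *Keep* the index $l$ if $d_l^2\ge w_{u_l}^2/200$. Kept draws are distinct.

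Condition on the other draws and on the block containing $u_l$. By Lemma 3(i), $l$ is discarded with probability at most $200m/(f/10)=0.02$.

For each kept $l$, the span of the draws contains a vector $r_l$ of length $1/d_l$ with $\langle u_{l'},r_l\rangle=\delta_{ll'}$. Choose independent uniform signs $\chi_1,\dots,\chi_m$, and set
$$y=\sum_{l\text{ kept}}\chi_l\,\eta_{u_l}r_l.$$
Averaging over the signs removes the cross terms, so
$$\mathbb E|y|^2\le 8000\,m\Delta^2/f=0.08\,\Delta^2.$$

Let $\sigma_+$ and $\sigma_-$ be the kept draws of each sign. Then $\langle u,q\pm y\rangle=\langle u,a\rangle$ for $u\in\sigma_\pm$. If $|y|^2\le\Delta^2/4$, then (3) gives
$$|q+y|^2+|q-y|^2=2|q|^2+2|y|^2<2.$$
By Lemma 2, at least one of the sets $\sigma_\pm\cup\{a\}$ is then permitted.

*Step 3: counting.* Markov's and Chebyshev's inequalities give the following bounds:

- $|y|^2>\Delta^2/4$ has probability at most $0.32$;
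- more than $m/8$ indices are discarded with probability at most $0.16$;
- some sign occurs fewer than $3m/8$ times with probability at most $16/m\le0.02$.

Outside these events both $\sigma_\pm$ have size at least $m/4=j$. So with probability at least $1/2$, the draws contain a $j$-set that is permitted together with $a$. A fixed $j$-set is contained in the draws with probability at most $(m/|Y|)^j\le(5000R)^{-j}$. There are therefore at least $\frac12(5000R)^j\ge R^j$ such sets. ∎

### 4.3 Proof of Theorem 2(b)

For small $k$ we work only with triples. The layouts now have $F=\{o\}$ and ordered blocks $U_s=(u_s^1,\dots,u_s^5)$.

For a permitted pair, put $\theta(u,v)=\arccos\langle u,v\rangle\in(0,\pi)$. A triple whose pairs are permitted is itself permitted exactly when its three angles are the sides of a nondegenerate spherical triangle. That is, they satisfy the strict triangle inequalities and sum to less than $2\pi$. In particular, $\theta$ is a metric on $V$ in any network encoding the code.

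Using Ramsey's theorem, fix $r$ such that every $2^{10}$-coloring of the pairs in $[r]$ has a monochromatic $5$-set.

**Definition.** An *obstruction* in a metric space is an array of distinct points $o$ and $u_s^i$, for $s\le r$ and $i\le5$, satisfying the following for all $i<j$.

(O1) If $s<t$, then $\theta(u_s^i,u_s^j)+\theta(u_t^i,u_t^j)\ge\theta(u_s^i,u_t^i)+\theta(u_s^j,u_t^j)$.

(O2) If $s_1<\dots<s_5$, then the path $(v_1,\dots,v_5)=(u_{s_1}^i,u_{s_2}^j,u_{s_3}^i,u_{s_4}^j,u_{s_5}^i)$ has length at least $\theta(o,v_1)+\theta(o,v_5)$.

**Lemma 4.** *There is an $n_0$ such that every metric space with $n_0$ points contains an obstruction.*

*Proof.* We first use a standard metric Ramsey dichotomy (compare [10]). For any $M$, a large enough metric space contains distinct points $o,y_1,\dots,y_M$ of one of two types:

- *uniform*: all distances agree within a factor of $2$;
- *lacunary*: $\theta(o,y_{l+1})\ge10\,\theta(o,y_l)$ for all $l$.

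To see this, color each pair by $\lfloor\log_2\theta\rfloor$. If some point sees $5M$ colors, take it as $o$ and use every fifth color. Otherwise, repeatedly select a point and pass to its largest color class. The color of a selected pair then depends only on its earlier point. The last point sees all these colors, so there are fewer than $5M$ of them. Pigeonhole gives a uniform set.

By Ramsey's theorem for quadruples, we may pass to a subsequence $y_1,\dots,y_{5r}$ on which
$$\theta(y_\alpha,y_\beta)+\theta(y_\gamma,y_\delta)\le\theta(y_\alpha,y_\gamma)+\theta(y_\beta,y_\delta)\tag{4}$$
holds either for all $\alpha<\beta<\gamma<\delta$ or for none. In the first case put $u_s^i=y_{(i-1)r+s}$. In the second put $u_s^i=y_{5(s-1)+i}$. Either way, (O1) holds.

For a uniform set, (O2) is immediate. For a lacunary set, write $\rho_l=\theta(o,v_l)$. In the first case, $\theta(v_1,v_2)\ge\rho_2-\rho_1\ge9\rho_5\ge\rho_1+\rho_5$. In the second case the $v_l$ appear in increasing order, and the failure of (4) gives
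$$\theta(v_4,v_5)>\theta(v_2,v_4)+\theta(v_3,v_5)-\theta(v_2,v_3)\ge\rho_5+\rho_4-2\rho_3-2\rho_2\ge\rho_5+\rho_1.\qquad∎$$

**Lemma 5.** *Suppose a symmetric network encodes the 3-sparse version of (1). If $o$ and $r$ blocks in the layout of $a$ form an obstruction, then $\{a,u,v\}$ is permitted for some $u,v$ in two different blocks among these.*

*Proof.* Suppose not. Put $x_u=\theta(a,u)$. For $u,v$ in different blocks, let $\epsilon(u,v)$ be the sign of $\cos\theta(u,v)\cos x_v-\cos x_u$. Writing $\theta=\theta(u,v)$, one of four inequalities must hold:

| inequality | $(\epsilon(u,v),\epsilon(v,u))$ |
|---|---|
| $x_u+x_v\le\theta$ | $(-,-)$ |
| $(\pi-x_u)+(\pi-x_v)\le\theta$ | $(+,+)$ |
| $x_u-x_v\ge\theta$ | $(+,-)$ |
| $x_v-x_u\ge\theta$ | $(-,+)$ |

The signs follow from $\cos(\theta+x_v)<\cos\theta\cos x_v<\cos(\theta-x_v)$.

The sign $\epsilon(u,v)$ depends only on $u$ and the block of $v$. Indeed, let $v,v'$ share a block. In $\operatorname{span}\{u,v,v'\}$, consider the convex set
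$$H_v=\{p:|p|<1,\ \langle v,p\rangle=\langle v,a\rangle\}.$$
By Lemma 2, $\langle u,p\rangle-\langle u,a\rangle$ never vanishes on $H_v$. Its sign at $p=(\cos x_v)v$ is $\epsilon(u,v)$. The same holds for $v'$. Since $\{a,v,v'\}$ is permitted, $H_v$ meets $H_{v'}$, so the signs agree.

Color each pair $s<t$ by the ten signs $\epsilon(u_s^i,U_t)$ and $\epsilon(u_t^i,U_s)$, and take a monochromatic set $s_1<\dots<s_5$. Among the five superscripts, some $i<j$ carry the same pair of signs.

Suppose the two signs in this pair are equal. Take $s=s_1$ and $t=s_2$, and use the first or second row of the table, with $\xi=x$ or $\xi=\pi-x$ respectively. The sum of $\xi$ over the four points in (O1) is at most the right side of (O1). It exceeds the left side, because pairs within a block are permitted with $a$. This contradicts (O1).

Suppose the two signs differ. Then $x$ is monotone along the path in (O2), and changes by at least the length of each step. The path therefore has length at most
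$$|x_{v_1}-x_{v_5}|\le|x_{v_1}-x_o|+|x_o-x_{v_5}|<\theta(o,v_1)+\theta(o,v_5),$$
which contradicts (O2). ∎

*Proof of Theorem 2(b).* Let $K$ be a large absolute constant. Take $n=|V|=5R+1$ as large as possible subject to $n^{k-1}\le N$ and $Kn^2\log n\le N$. Give the $N-n$ probes independent uniformly random layouts.

Fix a metric on $V$. By Lemma 4, a random array of distinct points is an obstruction with probability at least $\gamma=n_0^{-(5r+1)}$. Call a layout *rich* if at least a fraction $\gamma/2$ of its ordered $r$-tuples of distinct blocks form obstructions with $o$. A random layout is rich with probability at least $\gamma/2$. By Chernoff's bound, at least $\gamma(N-n)/4$ layouts are rich, except with probability $e^{-\gamma(N-n)/16}$.

The set of obstructions is determined by the signs of $O(n^6)$ linear forms in the $\binom n2$ distances. By Fact A it has $\exp(O(n^2\log n))$ possible values. For large $K$, a union bound gives one choice of layouts with $\Omega(N)$ rich layouts for every metric. Fix this choice.

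Now take any symmetric network encoding the $k$-sparse code. If $a$ has a rich layout, Lemma 5 shows that at least a fraction $\gamma/r^2$ of its pairs of blocks contain $u,v$, one in each, with $\{a,u,v\}$ permitted. Hence $|\mathcal P(W)|=\Omega(Nn^2)$. On the other hand,
$$|\mathcal C|\le(n+1)^k+64RN=O_k(Nn).$$
So $1-P_{\rm error}=O_k(1/n)$, which gives the stated rates. ∎

### 4.4 Proof of Theorem 2(a)

Put $h=4\cdot10^5$ and $A=4^{4h}$. Part (b) covers the finitely many $k<1000h$, so assume $k\ge1000h$. For a small absolute constant $\varepsilon>0$, set
$$L=\lfloor\varepsilon\log N\rfloor,\quad j=\min\{\lfloor k/(5h)\rfloor,L\},\quad f=hj,\quad R=\lceil A^{L/j}\rceil,\quad n=(R+1)f.$$
For large $N$ we have $j\ge200$, $5f\le k$, $R\ge A$ and $A^L\le R^j\le A^{2L}$.

Take a core of size $n$, and apply Fact B to $V\setminus F$ for each $f$-set $F$. This gives a family of layouts in which every ordered pair of disjoint $f$-sets occurs exactly once as some $(F,U_s)$. The family has at most $\binom nf^2\le A^{8hL}$ members.

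If $j=L$, then $R=A$ and there are at most $2^n=2^{(A+1)hL}$ core codewords. Otherwise $k\le10f$, and there are at most $(en/(10f))^{10f}\le A^{20hL}$. Choose $\varepsilon\le1/(5h)$ so small that these three bounds are all at most $\sqrt N$. In particular $n\le\sqrt N$. If $k\ge\log N$, then $j=L$ and $n\le\log N$, so no codeword is discarded.

Distribute the layouts as evenly as possible among the $N-n$ probes. Let $\mathcal C$ be the $k$-sparse version of (1), and let a symmetric $W$ encode it.

Apply Lemma 3(ii) to each core set of size $2f$. At most a quarter of all pairs $(F,U)$ fail to be good, so at least half of the layouts satisfy the hypothesis of Proposition 2. These belong to at least $N/3$ probes. Thus
$$|\mathcal P(W)|\ge NR^j/3,\qquad|\mathcal C|\le\sqrt N+NR\,4^f\le2NR^{1+j/4}.$$
It follows that $1-P_{\rm error}\le6R^{1-3j/4}\le R^{-j/2}\le A^{-L/2}\le N^{-c}$ for an absolute $c>0$. ∎

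### 4.5 Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* Let $K=N^3$, $D=I$ and $W=-B$. Put $B_{uv}=1/K$ for distinct core neurons and $B_{aa'}=K$ for distinct probes. If $u\in U_s$ in the layout of $a$, put
$$B_{au}=K^{4s-1},\qquad B_{ua}=K^{-4s-1}.$$
All other entries are zero.

If $\sigma$ is a codeword of (1), a diagonal similarity makes every entry of $B_\sigma$ at most $1/K$. Its spectral radius is then below $1$, so $\sigma$ is permitted.

Any other $\sigma$ contains two probes, or contains $a$, $u\in U_s$ and $v\in U_t$ with $s>t$. In the latter case $B_{au}B_{uv}B_{va}\ge K$. Either way, the nonnegative matrix $B_\sigma$ has Perron eigenvalue at least $N$. Its trace is zero, so another eigenvalue has real part below $-1$. Hence $\sigma$ is not permitted. ∎

*Proof of Theorem 3.* Let $f$ be large. Take disjoint sets $V$ and $Z$ with $|V|=n=64f$ and $|Z|=g=2^n$. Consider all ways of assigning to each $z\in Z$ an ordered partition of $V$ into $64$ blocks of size $f$.

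By Lemma 1, each assignment gives a planar code on $V\cup Z$. Its maximal codewords are $V$ and the sets $\{z\}\cup U$, where $U$ is a block of $z$. Apply Lemma 1 again, with one probe for each assignment, to obtain a three-dimensional code $\mathcal C$. Then
$$|\mathcal A|\ge\big(64^n/(n+1)^{64}\big)^g\ge2\cdot32^{ng},$$
$$|\mathcal C|\le2^{n+g}+|\mathcal A|(2^n+64g2^f)\le66|\mathcal A|g2^f.$$

Fix any network encoding $\mathcal C$. For a probe $a$, let $\mathcal P_a$ consist of the pairs $(z,U)$, with $z\in Z$ and $U$ an $f$-subset of $V$, for which $\{a,z\}\cup U$ is permitted.

The submatrix on $V\cup Z$ is common to all probes. Given this submatrix, $\mathcal P_a$ depends on $2(n+g)+1$ real entries. By the Routh–Hurwitz criterion, it is determined by the signs of at most $g2^n(f+2)$ polynomials of degree at most $(f+2)^2$. By Fact A, at most $8^{ng}$ different families $\mathcal P_a$ occur.

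By the arithmetic–geometric mean inequality, a family with at most $g4^f$ members contains all the blocks of at most $(4^f)^{64g}=4^{ng}$ assignments. So at most $32^{ng}$ probes have $|\mathcal P_a|\le g4^f$. Consequently $|\mathcal P(W)|\ge\frac12|\mathcal A|g4^f$ and $1-P_{\rm error}\le132\cdot2^{-f}$. Since $\log N=O(f2^{64f})$, the theorem follows. ∎

### 4.6 Proof of Theorem 4

The isodiametric inequality is a standard tool for comparing geometric cliques with balls; see [11], and see [12] for the largest faces of the associated complexes. Here we need to count cliques of a given size.

Let $p_k$ be the probability that $k$ random discs share a point, and $q_k$ the probability that they meet pairwise. The strong law for U-statistics gives $1-P_k=p_k/q_k$.

Center the square $Q$ at the origin. Write $(x,\rho)$ for a disc, and put $\mu=\Pr(|x|<\rho)>0$. Constants $c,C$ depend only on $\nu$ and may change from line to line.

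Suppose $K_\rho\subseteq Q$ is convex with diameter at most $2(\rho+\delta)$. Then $\frac12(K_\rho-K_\rho)$ lies in $Q\cap\overline B(0,\rho+\delta)$. By the Brunn–Minkowski inequality, its area is at least that of $K_\rho$. A circle has length at most $4$ inside $Q$, so
$$\Pr(x\in K_\rho)\le\mu+4\delta.\tag{5}$$

*Common points.* A common point can be projected into $Q$ and then rounded to a grid of mesh $1/k$. By (5) with $\delta=1/k$,
$$\mu^k\le p_k\le(k+1)^2(\mu+4/k)^k\le Ck^2\mu^k.\tag{6}$$

*Upper bound for cliques.* From now on let $\delta=k^{-2/3}$. For pairwise meeting discs, define on unit vectors
$$\phi(u)=\max_i\big(x_i\cdot u-\min(\rho_i,2)\big).$$
Then $\phi(u)+\phi(-u)\le0$, and $\phi+2$ is the support function of a compact convex subset of $B(0,3)$. By Fact C, these functions have a uniform $\delta$-net, chosen among themselves, of size at most $\exp(Ck^{1/3})$.

For some $\phi_0$ in the net, each of the discs satisfies
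$$x\in K_\rho=\{x\in Q:x\cdot u\le\rho+\phi_0(u)+\delta\text{ for all }u\}.$$
This set has diameter at most $2(\rho+\delta)$. By (5), $q_k\le\exp(Ck^{1/3})\mu^k$.

*Lower bound for cliques.* Choose $[r_0,r_1]\subset(0,\frac12)$ of positive $\nu$-measure. Call a disc *outer* if $\rho\in[r_0,r_1]$, its center lies in the first quadrant, and $\rho\le|x|<\rho+\delta$. For large $k$, outer discs meet pairwise, and a random disc is outer with probability at least $c\delta$.

Fix an outer disc $(x,\rho)$. Suppose $(x',\rho')$ contains the origin and misses it. If $\alpha$ is the angle between $x'$ and $-x$, the cosine rule gives
$$\rho+\rho'\le|x-x'|\le|x|+|x'|-\min(|x|,|x'|)\,\alpha^2/10.$$
Hence $\rho'-\delta<|x'|<\rho'$ and $\alpha^2\le10\delta/\min(r_0,|x'|)$. Integrating in polar coordinates, this has probability at most $C\delta^{3/2}=C/k$.

Now require $j\le k^{1/3}$ of the discs to be outer, and the others to contain the origin and meet those $j$ discs. Different choices of the $j$ indices give disjoint events, so
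$$q_k\ge\binom kj(c\delta)^j(\mu-Cj/k)^{k-j}\ge\mu^k\big(c'k^{1/3}/j\big)^j$$
for some $c'\in(0,1)$. Taking $j=\lfloor c'k^{1/3}/e\rfloor$ gives $q_k\ge\exp(ck^{1/3})\mu^k$. Together with (6), the two bounds on $q_k$ prove the theorem. ∎

## 5 Discussion

Helly's theorem implies that a planar PF code is determined by its triples. Theorem 2 shows that this does not ensure even an approximate encoding by a symmetric network. Positive definiteness on the prescribed patterns forces many other patterns to be permitted. Proposition 1 shows that, for our untruncated examples, symmetry is the cause.

These results are asymptotic and do not contradict the simulations in [6]. The fields in Theorem 2 are slightly thickened segments and many-sided polygons, and the constants are far from biological sizes. Theorem 4 uses the random fields of [6], but it concerns only the untuned rule and does not cover the joint scaling $k=N/10$. We have not determined how well a tuned symmetric network can encode random circular fields.

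## 6 Appendix: Classical facts

**Fact A** (Warren [13]). If $M\ge\ell$, then $M$ real polynomials of degree at most $d$ in $\ell$ variables realize at most $(8edM/\ell)^\ell$ sign vectors in $\{-,0,+\}^M$. This form follows from Warren's bound for nonzero signs by replacing each polynomial $p$ with $p\pm\varepsilon$.

**Fact B** (Baranyai [1]). The $f$-subsets of a set of size $Rf$ can be divided into classes, each of which is a partition of that set.

**Fact C** (Bronshtein [3]). The nonempty compact convex subsets of a fixed planar disc have a $\delta$-net of size at most $\exp(C\delta^{-1/2})$ in the Hausdorff metric. This metric equals the uniform distance between support functions.
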